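\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\GN}{\mathrm{G}_N}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\begin{center}
{\Large\bf An Exact Donsker Theorem for Products of\\[4pt] Hilbert-Space-Valued Covariates}
\end{center}
\begin{center}
Claude\\
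Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent\textbf{Abstract:}
Let $Z_1,\ldots,Z_K$ be arbitrarily dependent random elements of separable Hilbert spaces. Li, Hoch and Kosorok proved that the products $\prod_k\langle h_k,Z_k\rangle$, $\|h_k\|\le1$, form a Donsker class when the envelope $F=\prod_k\|Z_k\|$ is square integrable. We find the exact condition. For every $K$, the class is Donsker if and only if it is pregaussian and $t^2\Pr(F>t)\to0$. For $K\ge2$, every envelope distribution with this tail occurs, including those with infinite variance. The proof rests on a dimension-free Rosenthal inequality comparing the injective norm of a sum of independent random tensors with that of its Gaussian counterpart. Under a mild condition on one-dimensional marginals, pregaussianity can be replaced by an explicit moment condition. As consequences, we characterize asymptotic normality of the sample covariance operator in operator norm, which can hold with $\E\|Z\|^4=\infty$, and identify the exact accuracy required of a preliminary projection. We also remove the fourth-moment assumption from the asymptotic theory of principal component regression.

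\section{Introduction}

Regression studies increasingly record a curve, a surface or an image for each subject. Such a covariate is conveniently treated as a random element $Z$ of a Hilbert space and summarized by its principal components. Its norm can be much more heavily tailed than any of its linear summaries. An image may, for example, contain an occasional intense artifact whose location changes from subject to subject. The artifact dominates $\|Z\|$ but is seldom aligned with a given direction. It is therefore important to know how much integrability of $\|Z\|$ Gaussian inference really needs.

\citet{LHK} develop such inference for the model
\[
Y=\alpha+\beta^\top X+\langle\gamma,Z\rangle+\varepsilon ,
\]
where $X$ is a Euclidean covariate. Their main result, Theorem 2 of that paper, concerns the class
\begin{equation}\label{eq:class}
\cF=\Big\{f_h=\prod_{k=1}^K\langle h_k,Z_k\rangle:\ \|h_k\|\le1\Big\},
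\qquad\text{with envelope }F=\prod_{k=1}^K\|Z_k\|.
\end{equation}
It states that $\cF$ is Donsker if the $Z_k$ are centered and square integrable and $\E F^2<\infty$. For the covariance operator, where $K=2$, this is the condition $\E\|Z\|^4<\infty$ of \citet{DPR} and \citet{Bosq}. Work on functional data with an infinite fourth moment has concentrated on regularly varying laws and stable limits \citep{KSX}.

The condition $\E F^2<\infty$ is equivalent to the central limit theorem for $Z_1\otimes\cdots\otimes Z_K$ in the Hilbert--Schmidt norm. The Donsker property is the central limit theorem in the smaller injective norm. In any separable Banach space, the central limit theorem requires pregaussianity and a tail of order $o(t^{-2})$ for the norm. \citet{PZ} showed that these two conditions suffice in $L_p$, $2\le p<\infty$. They do not suffice in $c_0$, even for bounded variables \citep[Chapter 10]{LT}, and the injective tensor product of two or more infinite-dimensional Hilbert spaces contains $c_0$. General characterizations of Donsker classes accordingly involve the random geometry of the class on large samples \citep{GZ84,Tal}, while the sufficient conditions of \citet{AGOZ} add a local bracketing hypothesis.

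A second line of work gives finite-sample bounds for random tensors. \citet{Lat}, \citet{BGJLR} and \citet{AA} bound the injective norm of Gaussian tensor series. These bounds involve the total Hilbert--Schmidt variance, which in our problem is $\E F^2$. Sharp estimates are known for sub-Gaussian factors \citep{ACS,CS} and for models with independent entries \citep{DW,LL}. \citet{ORT} treat heavy tails by replacing the sample mean with a robust estimator. For matrices, \citet{BvH} compare general independent sums with Gaussian matrices by spectral methods, with errors that depend logarithmically on the dimension. To our knowledge, none of these results determines when the class \eqref{eq:class} is Donsker. We settle this question and make three contributions.

First, we prove that for every $K$ the two classical necessary conditions are sufficient (Theorem \ref{thm:main}). No centering, marginal moment, independence or entropy assumption is made. If the members of $\cF$ have slightly more than two moments, uniformly, the criterion reduces to explicit tail and moment conditions (Theorem \ref{thm:moment}).

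Second, we prove a Rosenthal inequality for the injective norm with constants free of the dimensions (Theorem \ref{thm:ros}). It applies to arbitrary independent tensors. For mean-zero products it determines $\sup_n\E\sup_{f\in\cF}|\Gn f|$ up to a factor depending only on $K$ (Corollary \ref{cor:max}).

Third, we return to the estimators of \citet{LHK}. We give necessary and sufficient conditions for the Gaussian limit of their covariance estimator (Theorem \ref{thm:cov}). We also obtain their eigenpair and regression expansions under weaker moment and projection assumptions (Theorem \ref{thm:pcr}).

Section \ref{sec:donsker} presents the Donsker theory, Section \ref{sec:pcr} treats principal components and regression, and Section \ref{sec:concl} discusses what remains open. The supplement contains the proofs.

\section{Donsker theory for Hilbert-space-valued random elements}\label{sec:donsker}

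\subsection{Hilbert-Space Framework: The Exact Donsker Theorem}

Let $\cH_1,\ldots,\cH_K$ be real separable Hilbert spaces, and let $\cB$ be the product of their closed unit balls. All Hilbert norms are written $\|\cdot\|$. The vector $(Z_1,\ldots,Z_K)$, $Z_k\in\cH_k$, has an arbitrary law $P$. We write $\Pn$ for the empirical measure of $n$ independent copies, $\Gn=\sqrt n(\Pn-P)$, and $\mathbb G$ for the centered Gaussian process with covariance $Pfg-PfPg$. The class $\cF$ is Donsker if $\sup_{f\in\cF}|Pf|<\infty$ and $\Gn$ converges weakly in $\ell^\infty(\cF)$ to a tight limit. This limit is necessarily a version of $\mathbb G$. Constants $C_K$ depend only on $K$ and may change between occurrences. Consider the following conditions.

\medskip
\noindent(C1) (Pregaussianity) $\cF\subset L_2(P)$, and $\mathbb G$ has a version that is a tight Borel element of $\ell^\infty(\cF)$.

\smallskip
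\noindent(C2) (Envelope tail) $t^2\Pr(F>t)\to0$ as $t\to\infty$.

\begin{theorem}[Exact Donsker theorem]\label{thm:main}
For every $K\ge1$ and every law $P$, the class $\cF$ in \eqref{eq:class} is Donsker if and only if (C1) and (C2) hold.
\end{theorem}

\begin{remark}
If $\E F^2<\infty$, then (C2) holds. So does (C1), because $Z_1\otimes\cdots\otimes Z_K$ is then a square-integrable element of a Hilbert space. Theorem \ref{thm:main} thus contains the Donsker theorem of \citet{LHK} and its two corollaries. Example \ref{ex:tails} shows that it is strictly stronger for every $K\ge2$.

By \citet{GZ90}, the nonparametric bootstrap of the empirical process is consistent in probability exactly when the class is Donsker. It is consistent almost surely exactly when, in addition, the centered envelope is square integrable. Hence (C1)--(C2) also characterize bootstrap validity in probability for $\cF$, and $\E F^2<\infty$ is needed only for the almost sure version.
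\end{remark}

\subsection{Gaussian Comparison: A Dimension-Free Rosenthal Inequality}

Let $\cT=\cH_1\otimes\cdots\otimes\cH_K$ be the Hilbert tensor product. For $T\in\cT$ put
\[
T(h)=\langle T,h_1\otimes\cdots\otimes h_K\rangle,\qquad
\|T\|_\cB=\sup_{h\in\cB}|T(h)|\le\|T\| .
\]
Thus $\|T\|_\cB$ is the injective norm and $\|T\|$ is the Hilbert--Schmidt norm. For $T=Z_1\otimes\cdots\otimes Z_K$ we have $T(h)=f_h$ and $\|T\|_\cB=\|T\|=F$.

\begin{theorem}[Rosenthal inequality for the injective norm]\label{thm:ros}
Let $2\le p<4$, and let $T_1,\ldots,T_n$ be independent centered random elements of $\cT$ with $\E\|T_i\|^p<\infty$. Let $W$ be the centered Gaussian element with the covariance of $\sum_iT_i$. Then
\[
\E\Big\|\sum_{i=1}^nT_i\Big\|_\cB\le C_K\,\E\|W\|_\cB+\frac{C_K}{4-p}\Big(\sum_{i=1}^n\E\|T_i\|^p\Big)^{1/p}.
\]
\end{theorem}

For a random element $T$ of $\cT$, define
\[
\Lambda(T)=\sup_{t>0}\,t\Pr(\|T\|>t)^{1/2},\qquad
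\Gamma(T)=\sup_{\mathcal A\subset\cB\text{ finite}}\E\max_{h\in\mathcal A}|W_T(h)| .
\]
Here $W_T$ is the centered Gaussian process with covariance $\mathrm{Cov}\{T(h),T(h')\}$. We set $\Gamma(T)=\infty$ if some $T(h)$ is not square integrable.

\begin{corollary}[Two-sided maximal inequality]\label{cor:max}
If $\E\|T\|<\infty$, then
\[
\sup_{n\ge1}\E\|\Gn T\|_\cB\le C_K\{\Gamma(T)+\Lambda(T)\}.
\]
If moreover $T=Z_1\otimes\cdots\otimes Z_K$ and $\E T=0$, the left side is at least $\{\Gamma(T)+\Lambda(T)\}/6$.
\end{corollary}

\begin{remark}
Theorem \ref{thm:ros} is elementary for $p=2$. It is the range $p>2$ that allows $\E F^2=\infty$. The proof starts from the classical observation that a sum with Gaussian multipliers is conditionally Gaussian. Its random covariance is close to that of $W$ in the Schatten norm of order $p/2$, but it need not be close in trace norm. We split the discrepancy into spectral blocks. The bound of \citet{Lat}, in the form given by \citet{AA}, handles one block, but its leading term cannot be summed over the blocks. The new step is Lemma \ref{lem:multi}, which shows that this term is incurred only once.
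\end{remark}

\subsection{Verifying the Conditions: A Moment Criterion}

We next replace (C1) by conditions that involve no Gaussian process.

\medskip
\noindent(C3) (Mixed moments) For each $k$,
\[
\lim_{t\to\infty}\ \sup_{h\in\cB}\E\Big[\|Z_k\|^2\prod_{l\ne k}\langle h_l,Z_l\rangle^2\,\one\{F>t\}\Big]=0 .
\]
\noindent(C4) (Marginal moments) $\sup_{f\in\cF}P\{f^2\log^a(e+|f|)\}<\infty$ for some $a>1$.

\medskip
\noindent The product in $\E F^2$ contains $K$ norms. The product in (C3) contains one, and (C4) contains none.

\begin{theorem}[Explicit criterion]\label{thm:moment}
If $\cF$ is Donsker, then (C2) and (C3) hold. Under (C4), $\cF$ is Donsker if and only if (C2) and (C3) hold.
\end{theorem}

In the next two examples $K\ge2$, and $(e_j)$ is the standard basis of $\cH_k=\ell_2$.

\begin{example}[Every admissible tail occurs]\label{ex:tails}
Let $R\ge0$ be any variable with $t^2\Pr(R>t)\to0$. Given $R$, let $J$ be uniform on $\{1,\ldots,1+\lfloor R^3\rfloor\}$, and let $\epsilon$ be an independent random sign. Put
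\[
Z_1=\cdots=Z_K=\epsilon R^{1/K}e_J .
\]
These elements are centered and square integrable, and $F=R$. For $\|x\|\le1$ we have $\E(\langle x,e_J\rangle^2\mid R)\le\min(1,R^{-3})$. Hence $P|f_h|^3\le1$, and the supremum in (C3) is at most $1/t$. By Theorem \ref{thm:moment}, $\cF$ is Donsker. If $\Pr(R>t)\sim1/(t^2\log t)$, then $\E F^2=\infty$.
\end{example}

\begin{example}[(C2) and (C3) alone do not suffice]\label{ex:fail}
Let $\xi$ be symmetric and atomless, with $t^2\Pr(|\xi|>t)\to0$ and $\E\xi^2=\infty$. Cut $[0,\infty)$ into consecutive bounded intervals $I_1,I_2,\ldots$ such that
\[
\E[\xi^2\one\{|\xi|\in I_j\}]=s_j^2:=\{\log(j+1)\}^{-1/2}.
\]
Let $J=j$ when $|\xi|\in I_j$, and put $Z_1=\xi e_J$ and $Z_2=\cdots=Z_K=e_J$. Then (C2) holds. The supremum in (C3) is at most $s_j^2$ for $t\in I_j$, so (C3) holds. But $\cF$ contains the centered orthogonal functions $\xi\one\{J=j\}$. On these, $\mathbb G$ is an independent $N(0,s_j^2)$ sequence, which is almost surely unbounded. So $\cF$ is not Donsker.
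\end{example}

\section{Principal component analysis and regression}\label{sec:pcr}

\subsection{The Covariance Estimator: Gaussian Limits}

Let $Z$ take values in a separable Hilbert space $\cH$, and assume throughout this section that $\E\|Z\|^2<\infty$. Write $ab^\top$ for the operator $x\mapsto\langle b,x\rangle a$. Put $Z^c=Z-\E Z$ and $V_0=\E(Z^cZ^{c\top})$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $\phi_j$. Given nonrandom orthogonal projections $\GN$, $N=N(n)$, the adaptive subspace estimator of \citet{LHK} is
\[
\widehat V_n=\GN\widetilde V_n\GN,\qquad \widetilde V_n=\Pn\{(Z-\bar Z_n)(Z-\bar Z_n)^\top\},\qquad \bar Z_n=\Pn Z.
\]
We allow $\GN=I$. The first condition below is theirs, with their label.

\medskip
\noindent(A2) (Projection accuracy) $\delta_n=\E\|(I-\GN)Z^c\|^2=o(n^{-1})$.

\smallskip
\noindent(A2$'$) (Operator accuracy) $\|(I-\GN)V_0\|_\op=o(n^{-1/2})$.

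\medskip
\noindent Since $\|(I-\GN)V_0\|_\op^2\le\lambda_1\delta_n$, (A2) implies (A2$'$). Let $\cF_2$ be the class \eqref{eq:class} with $K=2$ and $Z_1=Z_2=Z^c$.

\begin{theorem}[Gaussian limit of $\widehat V_n$]\label{thm:cov}
Consider the condition
\begin{equation}\label{eq:cov}
\cF_2\text{ is pregaussian}\quad\text{and}\quad t^4\Pr(\|Z\|>t)\to0 .
\end{equation}
\begin{itemize}
\item[(a)] Under (A2), $\sqrt n(\widehat V_n-V_0)$ converges weakly in the space of compact operators, equipped with the operator norm, if and only if \eqref{eq:cov} holds. The limit is centered Gaussian.
\item[(b)] Suppose that $\sup_{\|x\|\le1}\E|\langle x,Z\rangle|^{4+\eta}<\infty$ for some $\eta>0$. Then \eqref{eq:cov} holds if and only if $t^4\Pr(\|Z\|>t)\to0$ and $x\mapsto\E(\|Z^c\|^2\langle x,Z^c\rangle^2)$ is the quadratic form of a compact operator.
\item[(c)] Under \eqref{eq:cov}, $\|\sqrt n(\widehat V_n-V_0)-\Gn(Z^cZ^{c\top})\|_\op=o_P(1)$ if and only if (A2$'$) holds.
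\end{itemize}
\end{theorem}

\begin{remark}
Suppose that $\lambda_j\asymp j^{-b}$ with $b>1$, and that $\GN$ projects onto $\phi_1,\ldots,\phi_N$. Then (A2) requires $N\gg n^{1/(b-1)}$, whereas (A2$'$) requires $N\gg n^{1/(2b)}$. For $b=2$ the required basis size falls from more than $n$ to more than $n^{1/4}$.
\end{remark}

\subsection{The Regression Estimator: Asymptotic Linearity}

Fix $m$ with $\lambda_1>\cdots>\lambda_m>\lambda_{m+1}\ge0$. Let $(\widehat\lambda_j,\widehat\phi_j)$ be the ordered eigenpairs of $\widehat V_n$, with signs such that $\langle\widehat\phi_j,\phi_j\rangle\ge0$. For $j\le m$, let $S_j$ be the bounded operator equal to $(\lambda_jI-V_0)^{-1}$ on $\phi_j^\perp$ and to zero on $\phi_j$. Put $\xi_j=\langle\phi_j,Z^c\rangle$ and $\psi_j=\xi_jS_jZ^c$.

For i.i.d.\ observations of $(Y,X,Z)$, let $U=(1,X^\top,\langle\phi_1,Z\rangle,\ldots,\langle\phi_m,Z\rangle)^\top$, and define $\widehat U$ in the same way from the $\widehat\phi_j$. Set
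\[
\Sigma_0=\E(UU^\top),\qquad\theta_0=\Sigma_0^{-1}\E(UY),\qquad
\widehat\theta_n=\{\Pn(\widehat U\widehat U^\top)\}^{-1}\Pn(\widehat UY).
\]
Let $u_j$ be the coordinate vector that selects the $j$th score in $U$. Put $\gamma_{0j}=u_j^\top\theta_0$, $\varepsilon_0=Y-\theta_0^\top U$ and $B_j=\E\{(\varepsilon_0u_j-\gamma_{0j}U)Z^\top\}$.

\begin{theorem}[Eigenpairs and regression without a fourth moment]\label{thm:pcr}
Assume (A2$'$) and
\begin{equation}\label{eq:mixed}
\E(\xi_j^2\|Z^c\|^2)<\infty,\qquad j\le m .
\end{equation}
Then, for $j\le m$,
\[
\sqrt n(\widehat\lambda_j-\lambda_j)=\Gn\xi_j^2+o_P(1),\qquad
\sqrt n(\widehat\phi_j-\phi_j)=\Gn\psi_j+o_P(1).
\]
If also $\E(Y^2+\|X\|^2+\varepsilon_0^2\|U\|^2)<\infty$ and $\Sigma_0$ is invertible, then
\[
\sqrt n(\widehat\theta_n-\theta_0)=\Gn\Big\{\Sigma_0^{-1}\Big(U\varepsilon_0+\sum_{j=1}^mB_j\psi_j\Big)\Big\}+o_P(1).
\]
All these influence functions are square integrable, so the joint limit is centered Gaussian.
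\end{theorem}

\begin{remark}
\citet{LHK} obtain these expansions under (A2) and $\E\|Z\|^4<\infty$. Condition \eqref{eq:mixed} follows from (C3), so it holds whenever $\cF_2$ is Donsker. The proof is a direct perturbation argument that uses only \eqref{eq:mixed} and does not need the Donsker property.
\end{remark}

\section{Conclusions and discussions}\label{sec:concl}

For products of linear functionals on Hilbert spaces, the existence of the limiting Gaussian process and the tail condition (C2) together are equivalent to the Donsker property. In particular, Gaussian and bootstrap approximations for a covariance operator can be valid in operator norm when the Hilbert--Schmidt central limit theorem fails.

Two questions remain. Our proof of Theorem \ref{thm:ros} is limited to $p<4$. This is enough for Theorem \ref{thm:main}, but we do not claim that the range is optimal. Also, Example \ref{ex:fail} shows that (C4) cannot be deleted from Theorem \ref{thm:moment}, but we have not determined the weakest marginal condition that can replace it.

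\begin{thebibliography}{99}\small
\bibitem[Aden-Ali(2025)]{AA} Aden-Ali, I. (2025). On the injective norm of sums of random tensors and the moments of Gaussian chaoses. arXiv:2503.10580.
\bibitem[Al-Ghattas et al.(2025)]{ACS} Al-Ghattas, O., Chen, J. and Sanz-Alonso, D. (2025). Sharp concentration of simple random tensors. arXiv:2502.16916.
\bibitem[Andersen et al.(1988)]{AGOZ} Andersen, N. T., Gin\'e, E., Ossiander, M. and Zinn, J. (1988). The central limit theorem and the law of iterated logarithm for empirical processes under local conditions. \emph{Probab. Theory Related Fields} 77, 271--305.
\bibitem[Arcones and Gin\'e(1993)]{AG} Arcones, M. A. and Gin\'e, E. (1993). On decoupling, series expansions, and tail behavior of chaos processes. \emph{J. Theoret. Probab.} 6, 101--122.
\bibitem[Bandeira et al.(2024)]{BGJLR} Bandeira, A., Gopi, S., Jiang, H., Lucca, K. and Rothvoss, T. (2024). A geometric perspective on the injective norm of sums of random tensors. arXiv:2411.10633.
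\bibitem[Bosq(2000)]{Bosq} Bosq, D. (2000). \emph{Linear Processes in Function Spaces}. Springer.
\bibitem[Brailovskaya and van Handel(2024)]{BvH} Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34, 1734--1838.
\bibitem[Chen and Sanz-Alonso(2026)]{CS} Chen, J. and Sanz-Alonso, D. (2026). Sharp Frobenius-norm concentration for sample moment tensors. arXiv:2608.11084.
\bibitem[Dai and Wang(2026)]{DW} Dai, G. and Wang, K. (2026). Sharp injective norm bounds for inhomogeneous Gaussian tensors and sparse extensions. arXiv:2611.02813.
\bibitem[Dauxois et al.(1982)]{DPR} Dauxois, J., Pousse, A. and Romain, Y. (1982). Asymptotic theory for the principal component analysis of a vector random function. \emph{J. Multivariate Anal.} 12, 136--154.
\bibitem[Gin\'e and Zinn(1984)]{GZ84} Gin\'e, E. and Zinn, J. (1984). Some limit theorems for empirical processes. \emph{Ann. Probab.} 12, 929--989.
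\bibitem[Gin\'e and Zinn(1990)]{GZ90} Gin\'e, E. and Zinn, J. (1990). Bootstrapping general empirical measures. \emph{Ann. Probab.} 18, 851--869.
\bibitem[Kokoszka et al.(2019)]{KSX} Kokoszka, P., Stoev, S. and Xiong, Q. (2019). Principal components analysis of regularly varying functions. \emph{Bernoulli} 25, 3864--3882.
\bibitem[Lata{\l}a(2006)]{Lat} Lata{\l}a, R. (2006). Estimates of moments and tails of Gaussian chaoses. \emph{Ann. Probab.} 34, 2315--2331.
\bibitem[Ledoux and Talagrand(1991)]{LT} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem[Li et al.(2025)]{LHK} Li, X., Hoch, M. and Kosorok, M. R. (2025). Linear regression using principal components from general Hilbert-space-valued covariates. arXiv:2504.16780.
\bibitem[Lin and Lu(2026)]{LL} Lin, Z. and Lu, H. (2026). Sharp fiber comparisons for random tensors. arXiv:2610.39389.
\bibitem[McCarthy(1967)]{McC} McCarthy, C. A. (1967). $c_p$. \emph{Israel J. Math.} 5, 249--271.
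\bibitem[Oliveira et al.(2026)]{ORT} Oliveira, R. I., Rico, Z. F. and Thompson, P. (2026). Robust dimension-free estimation of simple random tensors: optimal guarantees under heavy tails and adversarial contamination. arXiv:2609.00675.
\bibitem[Pisier and Zinn(1978)]{PZ} Pisier, G. and Zinn, J. (1978). On the limit theorems for random variables with values in the spaces $L_p$ $(2\le p<\infty)$. \emph{Z. Wahrsch. Verw. Gebiete} 41, 289--304.
\bibitem[Talagrand(1987)]{Tal} Talagrand, M. (1987). Donsker classes and random geometry. \emph{Ann. Probab.} 15, 1327--1338.
\bibitem[van der Vaart and Wellner(1996)]{VW} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\end{thebibliography}

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

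\begin{center}
{\large Supplemental Materials for ``An Exact Donsker Theorem for\\[2pt] Products of Hilbert-Space-Valued Covariates''}
\end{center}

\medskip
The proofs follow the order of the statements. The proof of Theorem \ref{thm:main} uses Corollary \ref{cor:max}, which is established independently in Sections \ref{ss:ros} and \ref{ss:max}.

\section{Technical Details}

\subsection{Preliminaries}

Let $\cK$ be the closure of $\cT$ in $\ell^\infty(\cB)$. It is a separable Banach space. The map $h\mapsto f_h$ identifies $\ell^\infty(\cF)$ with a closed subspace of $\ell^\infty(\cB)$. So, when $\E F<\infty$, the class $\cF$ is Donsker exactly when $\Gn(Z_1\otimes\cdots\otimes Z_K)$ converges weakly in $\cK$. Throughout, $\epsilon_i$ are independent random signs and $g_i$ are independent standard normal variables, independent of the data.

Choose finite-rank orthogonal projections $\pi_{qk}$ that increase to the identity of $\cH_k$ as $q\to\infty$. Write $\pi_qh=(\pi_{qk}h_k)_k$ and $\Pi_q=\bigotimes_k\pi_{qk}$, so that $(\Pi_qT)(h)=T(\pi_qh)$. Then
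\[
\|T-\Pi_qT\|\le\|T\|,\qquad \|T-\Pi_qT\|\to0,\qquad\|\Pi_qT\|_\cB\uparrow\|T\|_\cB .
\]
Also, $\Pi_q$ increases neither $\Gamma$ nor $\Lambda$. By monotone convergence, it suffices to prove the upper bounds in Theorem \ref{thm:ros} and Corollary \ref{cor:max} in finite dimensions.

Let $T[h]_k\in\cH_k$ be the vector representing $x\mapsto T(h_1,\ldots,h_{k-1},x,h_{k+1},\ldots,h_K)$. For a random tensor $T$ put
\[
\sigma(T)^2=\sup_{h\in\cB}\E\,T(h)^2,\qquad
\rho(T)^2=\max_k\sup_{h\in\cB}\E\|T[h]_k\|^2,\qquad
v(T)^2=\E\|T\|^2 .
\]
Each of $\sigma,\rho,v$ satisfies the triangle inequality. In finite dimensions, each is a function of $\E(TT^\top)$ that is increasing for the positive semidefinite order $\preceq$. For $W\sim N(0,\Sigma)$ we write $\rho(\Sigma)=\rho(W)$ and $w(\Sigma)=\E\|W\|_\cB$. By Jensen's inequality, $w$ is also increasing.

A centered Gaussian vector $y$ with covariance eigenvalues $a_i$ satisfies $\E\|y\|=\E(\sum_ia_ig_i^2)^{1/2}\ge(2/\pi)^{1/2}(\sum_ia_i)^{1/2}$, by Jensen's inequality applied to $(|g_i|)_i$. Taking $y=W[h]_k$ gives the first of the bounds
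\begin{equation}\label{eq:rho}
\rho(\Sigma)\le\sqrt{\pi/2}\;w(\Sigma),\qquad
\rho(T)\le\sqrt{\pi/2}\;\Gamma(T)+\E\|T\| .
\end{equation}
The second follows in finite dimensions by centering $T$. It extends to all dimensions by Fatou's lemma along $\Pi_qT$.

\begin{lemma}\label{lem:approx}
Let $\E\|T\|<\infty$. Suppose that for every $\eta>0$ there is a measurable function $T'$ of $T$, with values in $\cT$, such that $\E\|T'\|^2<\infty$ and $\sup_n\E\|\Gn(T-T')\|_\cB\le\eta$. Then $\Gn T$ converges weakly in $\cK$.
\end{lemma}

\begin{proof}
By the central limit theorem in Hilbert space, $\Gn T'$ converges weakly in $\cT$, and hence in $\cK$. For every $n$, the laws of $\Gn T$ and $\Gn T'$ are within $\eta$ in the bounded Lipschitz metric. So the laws of $\Gn T$ form a Cauchy sequence in this metric. The metric is complete because $\cK$ is complete and separable.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

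Let $T=Z_1\otimes\cdots\otimes Z_K$.

\emph{Necessity.} A Donsker class satisfies (C1). Moreover, the function $PT=(Pf_h)_{h\in\cB}$ is bounded, and $T-PT$ satisfies the central limit theorem in the separable Banach space spanned by $\cK$ and $PT$. The norm of any variable satisfying the central limit theorem in a separable Banach space has tail $o(t^{-2})$ \citep[Lemma 10.1]{LT}. Since $F\le\|T-PT\|_\cB+\|PT\|_\cB$, (C2) follows.

\emph{Sufficiency.} By (C2), $\E F<\infty$. Put $R_q=T-\Pi_qT$. We claim that, as $q\to\infty$,
\begin{equation}\label{eq:tails}
\E\|R_q\|\to0,\qquad\Lambda(R_q)\to0,\qquad\Gamma(R_q)\to0 .
\end{equation}
The first limit follows from dominated convergence. For any $s>0$,
\[
\Lambda(R_q)^2\le\E\min(\|R_q\|,s)^2+\sup_{t\ge s}t^2\Pr(F>t).
\]
Letting $q\to\infty$ and then $s\to\infty$ gives the second.

For the third, put $d(h,h')^2=\mathrm{Var}(f_h-f_{h'})$. Tightness of $\mathbb G$ implies that $(\cB,d)$ is totally bounded and that almost all paths of $\mathbb G$ are uniformly $d$-continuous \citep[Example 1.5.10]{VW}. Fernique's theorem gives $\E\sup_h|\mathbb Gf_h|<\infty$.

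We show that $\sup_hd(h,\pi_qh)\to0$. Otherwise there are $\eta>0$ and, along a subsequence, points $h^q\in\cB$ such that $D_q=f_{h^q}-f_{\pi_qh^q}$ has variance at least $\eta$. By total boundedness, $D_q-\E D_q$ converges in $L_2(P)$ along a further subsequence. The limit is zero because $\E|D_q|\le\E\|R_q\|\to0$. This is a contradiction. Uniform continuity and dominated convergence now give
\[
\Gamma(R_q)\le\E\sup_{h\in\cB}|\mathbb Gf_h-\mathbb Gf_{\pi_qh}|\to0,
\]
which proves \eqref{eq:tails}.

The finitely many coordinates of $\Pi_qT$ in a product orthonormal basis belong to $\cF\subset L_2(P)$, so $\E\|\Pi_qT\|^2<\infty$. Corollary \ref{cor:max} and \eqref{eq:tails} give $\sup_n\E\|\Gn R_q\|_\cB\to0$. Lemma \ref{lem:approx} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:ros}}\label{ss:ros}

All spaces in this subsection are finite dimensional. We begin with two known estimates. Part (b) follows from Theorem 1.2 of \citet{AA}, which sharpens a bound of \citet{Lat}. We reproduce Aden-Ali's short argument.

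\begin{lemma}\label{lem:single}
Let $W$ be a centered Gaussian tensor of order $K$.
\begin{itemize}
\item[(a)] If every $\cH_k$ has dimension at most $q$, then $\E\|W\|_\cB\le C_K\sqrt q\,\sigma(W)$.
\item[(b)] For every $\beta\ge1$, $\E\|W\|_\cB\le C_K\{\rho(W)+\beta^{1/2}\sigma(W)+\beta^{-1/2}v(W)\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Each unit ball has a $1/(2K)$-net with at most $(1+4K)^q$ points. By multilinearity, $\|W\|_\cB$ is at most twice the maximum of $|W(h)|$ over the product of these nets. The expectation of this maximum is at most $\sigma(W)[2\log\{2(1+4K)^{Kq}\}]^{1/2}$.

(b) For $h\in\cB$, let $\nu_h=\bigotimes_kN(h_k,\beta^{-1}I)$. Its Kullback--Leibler divergence from $\nu_0$ is at most $K\beta/2$, and $\int W\,d\nu_h=W(h)$. Put $s(x)^2=\E\,W(x)^2$. For $A\subset\{1,\ldots,K\}$, let $W_{A,h}$ be the tensor that remains after inserting $h_k$ in every slot $k\notin A$. Expanding by multilinearity,
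\[
\int s^2\,d\nu_h=\sum_A\beta^{-|A|}\E\|W_{A,h}\|^2\le b:=\sigma(W)^2+\frac{K\rho(W)^2}{\beta}+\frac{2^Kv(W)^2}{\beta^2}.
\]
For $\lambda>0$, the variational inequality for relative entropy gives
\[
\lambda W(h)\le\frac{\lambda^2b}2+\frac{K\beta}2+\log\int e^{\lambda W(x)-\lambda^2s(x)^2/2}\,d\nu_0(x).
\]
The last term does not depend on $h$, and its expectation is at most zero by Jensen's inequality. Since $\sup_hW(h)=\|W\|_\cB$, optimizing over $\lambda$ yields $\E\|W\|_\cB\le(K\beta b)^{1/2}$.
\end{proof}

The next lemma allows a different $\beta$ for each independent summand, while $\rho$ appears only once.

\begin{lemma}[Multiscale bound]\label{lem:multi}
Let $W_0,W_1,\ldots$ be independent centered Gaussian tensors with $\sum_jv(W_j)^2<\infty$. Put $W=\sum_jW_j$ and
\[
\tau_j=2^{j/2}\sigma(W_j)+2^{-j/2}v(W_j),\qquad\tau=\sum_j\tau_j .
\]
Then $\E\|W\|_\cB\le C_K\{\rho(W)+\tau\}$.
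\end{lemma}

\begin{proof}
For $K=1$ we have $\E\|W\|\le\rho(W)$, so let $K\ge2$. The partial sums converge to $W$ in $L_2$, and their values of $\rho$ are at most $\rho(W)$. We may therefore assume that the sum is finite.

\emph{Step 1: splitting each summand.} Let $W_j\cdot_lx$ be the tensor obtained by inserting $x\in\cH_l$ in slot $l$. The quadratic form $x\mapsto\E\|W_j\cdot_lx\|^2$ has trace $v(W_j)^2$. Let $P_{jl}$ project onto its leading $\min(2^j,\dim\cH_l)$ eigenvectors, and let $Q_{jl}=I-P_{jl}$. Then
\[
\E\|W_j\cdot_lQ_{jl}x\|^2\le2^{-j}v(W_j)^2\le\tau_j^2\qquad\text{for }\|x\|\le1 .
\]
For $A\subset\{1,\ldots,K\}$, obtain $W_j^A$ from $W_j$ by applying $Q_{jl}$ in the slots $l\in A$ and $P_{jl}$ in the other slots. Then $W_j=\sum_AW_j^A$, $\sigma(W_j^A)\le\sigma(W_j)$ and $v(W_j^A)\le v(W_j)$. If $l\in A$ and $l\ne k$, then $\|W_j^A[h]_k\|\le\|W_j\cdot_lQ_{jl}h_l\|$ for $h\in\cB$. Hence
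\begin{equation}\label{eq:small}
\sup_{h\in\cB}\E\|W_j^A[h]_k\|^2\le\tau_j^2\qquad\text{whenever }A\setminus\{k\}\ne\emptyset .
\end{equation}

\emph{Step 2: the terms with $|A|\ne1$.} Lemma \ref{lem:single}(a) with $q=2^j$ gives $\E\|W_j^\emptyset\|_\cB\le C_K\tau_j$. If $|A|\ge2$, then \eqref{eq:small} holds for every $k$, so $\rho(W_j^A)\le\tau_j$. Lemma \ref{lem:single}(b) with $\beta=2^j$ then gives $\E\|W_j^A\|_\cB\le C_K\tau_j$. Summed over $j$ and $A$, these terms contribute at most $C_K\tau$.

\emph{Step 3: second moments when $A=\{k\}$.} Fix $k$, and put
\[
y_j(h)=W_j^{\{k\}}[h]_k,\qquad
M^2=\E\sup_{h\in\cB}\Big\|\sum_jy_j(h)\Big\|^2=\E\Big\|\sum_jW_j^{\{k\}}\Big\|_\cB^2<\infty .
\]
It remains to prove that $M\le C_K\{\rho(W)+\tau\}$. We have $\sum_{A\ni k}W_j^A[h]_k=Q_{jk}W_j[h]_k$. Applying \eqref{eq:small} to the terms with $A\ne\{k\}$ gives
\[
(\E\|y_j(h)\|^2)^{1/2}\le(\E\|W_j[h]_k\|^2)^{1/2}+2^{K-1}\tau_j .
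\]
By independence, $\sum_j\E\|W_j[h]_k\|^2=\E\|W[h]_k\|^2\le\rho(W)^2$. Minkowski's inequality therefore yields
\begin{equation}\label{eq:mean}
\sup_{h\in\cB}\sum_j\E\|y_j(h)\|^2\le b^2,\qquad b=\rho(W)+2^{K-1}\tau .
\end{equation}

\emph{Step 4: fluctuations when $A=\{k\}$.} Let $u$ be a random $\cH_k$-valued multilinear map of $(h_l)_{l\ne k}$ that is independent of $W_j$. Suppose that $u$ depends on each $h_l$ only through its projection onto a fixed subspace of dimension at most $2^j$. Given $u$, the form
\[
(h,h')\mapsto\langle u(h),y_j(h')\rangle
\]
is a centered Gaussian tensor of order $2K-2$ on spaces of dimension at most $2^j$. Its value of $\sigma$ is at most $\sigma(W_j)\sup_h\|u(h)\|$. Lemma \ref{lem:single}(a) gives
\begin{equation}\label{eq:cross}
\E\sup_{h\in\cB}|\langle u(h),y_j(h)\rangle|\le C_K\tau_j\,\E\sup_{h\in\cB}\|u(h)\| .
\end{equation}
We apply this twice. Note first that the $y_i$ are independent and centered. By Jensen's inequality, $\E\sup_h\|\sum_{i\in I}y_i(h)\|\le M$ for every index set $I$.

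The choice $u=\sum_{i<j}y_i$ is allowed, because the ranges of $P_{0l},\ldots,P_{j-1,l}$ span a space of dimension less than $2^j$. Thus
\begin{equation}\label{eq:off}
\E\sup_h\Big|\Big\langle\sum_{i<j}y_i(h),y_j(h)\Big\rangle\Big|\le C_K\tau_jM .
\end{equation}
For the diagonal terms we use standard Gaussian decoupling \citep[cf.][]{AG}. Let $y_j'$ be an independent copy of $y_j$. The pair $2^{-1/2}(y_j+y_j',\,y_j-y_j')$ has the same law as $(y_j',y_j)$. Jensen's inequality and \eqref{eq:cross} with $u=y_j'$ give
\begin{align}
\E\sup_h\{\|y_j(h)\|^2-\E\|y_j(h)\|^2\}
&\le\E\sup_h\{\|y_j(h)\|^2-\|y_j'(h)\|^2\}\notag\\
&=2\,\E\sup_h\langle y_j'(h),y_j(h)\rangle\le C_K\tau_jM .\label{eq:diag}
\end{align}
Expand $\|\sum_jy_j(h)\|^2$ and combine \eqref{eq:mean}, \eqref{eq:off} and \eqref{eq:diag}. This gives $M^2\le b^2+C_K\tau M$, and hence $M\le b+C_K\tau$.
\end{proof}

Write $\|\cdot\|_{(r)}$ for the Schatten norm of order $r$, that is, the $\ell_r$ norm of the singular values.

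\begin{lemma}[Perturbation of the covariance]\label{lem:pert}
Let $\Sigma$ and $\Sigma'$ be positive semidefinite operators on $\cT$, and let $1\le r<2$. Then
\[
w(\Sigma')\le w(\Sigma)+C_K\{\rho(\Sigma)+\rho(\Sigma')\}+\frac{C_K}{2-r}\,\|\Sigma'-\Sigma\|_{(r)}^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $D$ be the positive part of $\Sigma'-\Sigma$, and let $\delta=\|D\|_{(r)}\le\|\Sigma'-\Sigma\|_{(r)}$. Put $\Omega=\Sigma+D\succeq\Sigma'$, with Moore--Penrose inverse $\Omega^+$. A tensor $W'\sim N(0,\Sigma')$ lies almost surely in the range of $\Omega$. Hence
\[
W'=W''+R,\qquad W''=\Sigma\Omega^+W',\qquad R=D\Omega^+W' .
\]
If $0\preceq A\preceq\Omega$, then $\|A^{1/2}(\Omega^+)^{1/2}\|_\op\le1$, and so
\[
A\Omega^+\Sigma'\Omega^+A\preceq A\Omega^+A\preceq A .
\]
Taking $A=\Sigma$ and $A=D$ shows that $\mathrm{Cov}(W'')\preceq\Sigma$ and $\mathrm{Cov}(R)\preceq D$. The first relation gives
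\[
\E\|W''\|_\cB\le w(\Sigma),\qquad\rho(R)\le\rho(W')+\rho(W'')\le\rho(\Sigma')+\rho(\Sigma).
\]
The second shows that the $i$th largest eigenvalue of $\mathrm{Cov}(R)$ is at most $\delta i^{-1/r}$.

Let $R_j$ be the projection of $R$ onto the eigenvectors of $\mathrm{Cov}(R)$ with indices $4^j\le i<4^{j+1}$. The $R_j$, $j\ge0$, are independent centered Gaussian tensors with sum $R$. They satisfy
\[
\sigma(R_j)^2\le\delta\,4^{-j/r},\qquad v(R_j)^2\le3\cdot4^j\,\delta\,4^{-j/r}.
\]
Therefore
\[
\sum_j\{2^{j/2}\sigma(R_j)+2^{-j/2}v(R_j)\}\le3\delta^{1/2}\sum_{j\ge0}2^{-j(1/r-1/2)}\le\frac{C\delta^{1/2}}{2-r},
\]
with $C$ absolute. Apply Lemma \ref{lem:multi} to $R$, and use $w(\Sigma')\le\E\|W''\|_\cB+\E\|R\|_\cB$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ros}]
Put $r=p/2$, $L=(\sum_i\E\|T_i\|^p)^{1/p}$, $\widehat\Sigma=\sum_iT_iT_i^\top$ and $\Sigma=\E\widehat\Sigma$. Symmetrization and Jensen's inequality give
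\begin{equation}\label{eq:symm}
\E\Big\|\sum_iT_i\Big\|_\cB\le2\,\E\Big\|\sum_i\epsilon_iT_i\Big\|_\cB
\le\sqrt{2\pi}\,\E\Big\|\sum_ig_iT_i\Big\|_\cB=\sqrt{2\pi}\,\E\,w(\widehat\Sigma).
\end{equation}
For $1\le r\le2$, the Clarkson--McCarthy inequality \citep{McC} states that
\[
\|A+B\|_{(r)}^r+\|A-B\|_{(r)}^r\le2\big(\|A\|_{(r)}^r+\|B\|_{(r)}^r\big).
\]
By induction, $\E\|\sum_i\epsilon_iA_i\|_{(r)}^r\le\sum_i\|A_i\|_{(r)}^r$ for fixed matrices $A_i$. Now let the $A_i$ be independent and positive semidefinite, with $\operatorname{tr}A_i=\|T_i\|^2$. Since $\|A_i\|_{(r)}\le\operatorname{tr}A_i$, symmetrization gives
\begin{equation}\label{eq:type}
\E\Big\|\sum_i(A_i-\E A_i)\Big\|_{(r)}\le2\Big(\sum_i\E\|T_i\|^{2r}\Big)^{1/r}=2L^2 .
\end{equation}
With $A_i=T_iT_i^\top$, this reads $\E\|\widehat\Sigma-\Sigma\|_{(r)}\le2L^2$.

Next, for each $k$, view $T_i$ as a linear map $T_{ik}:\bigotimes_{l\ne k}\cH_l\to\cH_k$, and take $A_i=T_{ik}^\top T_{ik}$. Then $\|T_i[h]_k\|^2=\langle x,A_ix\rangle$ for $x=\bigotimes_{l\ne k}h_l$, and $\|x\|\le1$ when $h\in\cB$. Since
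\[
\rho(\widehat\Sigma)^2=\max_k\sup_{h\in\cB}\sum_i\|T_i[h]_k\|^2
\]
and the operator norm is at most the Schatten norm, \eqref{eq:type} gives $\E\rho(\widehat\Sigma)^2\le\rho(\Sigma)^2+2KL^2$.

Apply Lemma \ref{lem:pert} with $\Sigma'=\widehat\Sigma$ and take expectations. The last two bounds yield
\[
\E\,w(\widehat\Sigma)\le w(\Sigma)+C_K\rho(\Sigma)+\frac{C_KL}{4-p}.
\]
The theorem follows from \eqref{eq:rho} and \eqref{eq:symm}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:max}}\label{ss:max}

For the upper bound we may assume that the spaces are finite dimensional, that $\Gamma(T)<\infty$, and that $0<\Lambda:=\Lambda(T)<\infty$. Integrating the tail bound gives, for $u>0$,
\[
\E\|T\|\le2\Lambda,\qquad\E[\|T\|\one\{\|T\|>u\}]\le2\Lambda^2/u,\qquad
\E[\|T\|^3\one\{\|T\|\le u\}]\le3\Lambda^2u .
\]
Let $T_i$ be independent copies of $T$. Take $u=\Lambda\sqrt n$ and $T_i'=n^{-1/2}\epsilon_iT_i\one\{\|T_i\|\le u\}$. By symmetrization and the bounds above,
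\[
\E\|\Gn T\|_\cB\le2\,\E\Big\|\sum_{i=1}^nT_i'\Big\|_\cB+4\Lambda,\qquad\sum_{i=1}^n\E\|T_i'\|^3\le3\Lambda^3 .
\]
The covariance $\Sigma$ of $\sum_iT_i'$ satisfies $\Sigma\preceq\E(TT^\top)=\mathrm{Cov}(T)+(\E T)(\E T)^\top$. Hence $w(\Sigma)\le\Gamma(T)+2\Lambda$. Theorem \ref{thm:ros} with $p=3$ proves the upper bound.

For the lower bound, let $M=\sup_n\E\|\Gn T\|_\cB$. We may assume $0<M<\infty$. Each real sequence $\Gn f_h$ is bounded in probability, so $f_h\in L_2(P)$ by the converse of the one-dimensional central limit theorem. The multivariate central limit theorem and Fatou's lemma give $\Gamma(T)\le M$.

Since $\E T=0$ and $\|T_i\|=\|T_i\|_\cB$,
\[
\E\max_{i\le n}\|T_i\|\le\E\Big\|\sum_{i\le n}\epsilon_iT_i\Big\|_\cB\le2M\sqrt n .
\]
Markov's inequality gives $\{1-\Pr(F>4M\sqrt n)\}^n\ge1/2$, and so $n\Pr(F>4M\sqrt n)\le\log2$. For $t\ge4M$, take $n=\lfloor t^2/(16M^2)\rfloor$ to obtain $t^2\Pr(F>t)\le32M^2\log2\le25M^2$. For $t<4M$ the bound $25M^2$ is trivial. Thus $\Lambda(T)\le5M$. \qed

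\subsection{Proof of Theorem \ref{thm:moment}}

Let $T=Z_1\otimes\cdots\otimes Z_K$ and $T_{>t}=T\one\{F>t\}$. Condition (C3) says that $\rho(T_{>t})\to0$.

Suppose that $\cF$ is Donsker. Then (C1) and (C2) hold, and hence so does \eqref{eq:tails}. We have
\[
\rho(T_{>t})\le\rho(T-\Pi_qT)+\big(\E[\|\Pi_qT\|^2\one\{F>t\}]\big)^{1/2}.
\]
For fixed $q$, the last term vanishes as $t\to\infty$. The first term on the right vanishes as $q\to\infty$, by \eqref{eq:rho} and \eqref{eq:tails}. This proves (C3).

Conversely, assume (C2)--(C4). Here $C$ may depend on $K$, $a$ and $P$, but not on $j$, $J$ or $q$. Put $t_j=\exp(2^j)$ and $T^{(j)}=T\one\{t_j<F\le t_{j+1}\}$ for $j\ge0$. Since $\Lambda(T)<\infty$,
\begin{align*}
v(T^{(j)})^2&\le1+2\Lambda(T)^2\log t_{j+1}\le C\,2^j,\\
\sigma(T^{(j)})^2&\le\sup_{f\in\cF}P[f^2\one\{f^2>t_j\}]+t_j\Pr(F>t_j)\le C\,2^{-aj}.
\end{align*}
Fix $q$ and $J$. For $j\ge J$, let $W^{(j)}$ be independent centered Gaussian tensors whose covariances are the second-moment operators of $\Pi_qT^{(j)}$. The events defining the $T^{(j)}$ are disjoint. So the covariance of $W=\sum_{j\ge J}W^{(j)}$ is the second-moment operator of $\Pi_qT_{>t_J}$, which is finite by (C4). Therefore
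\[
\Gamma(\Pi_qT_{>t_J})\le\E\|W\|_\cB,\qquad\rho(W)\le\rho(T_{>t_J}).
\]
In Lemma \ref{lem:multi}, place $W^{(j)}$ at position $i(j)=\lceil(1+a)j/2\rceil$, and place zero at all other positions. The $i(j)$ are distinct because $a>1$. Moreover,
\[
2^{i(j)/2}\sigma(W^{(j)})+2^{-i(j)/2}v(W^{(j)})\le C\,2^{-(a-1)j/4}.
\]
Thus $\Gamma(\Pi_qT_{>t_J})\le C\{\rho(T_{>t_J})+2^{-(a-1)J/4}\}$. Apply Corollary \ref{cor:max} to $\Pi_qT_{>t_J}$ and let $q\to\infty$. This gives
\[
\sup_n\E\|\Gn T_{>t_J}\|_\cB\le C\Big\{\rho(T_{>t_J})+2^{-(a-1)J/4}+\sup_{t\ge t_J}t\Pr(F>t)^{1/2}\Big\}.
\]
The right side tends to zero as $J\to\infty$. Since $T-T_{>t_J}$ is bounded, Lemma \ref{lem:approx} shows that $\cF$ is Donsker. \qed

\subsection{Proof of Theorem \ref{thm:cov}}

For $K=2$, the space $\cK$ is the space of compact operators with the operator norm. Put $\Xi_n=\Gn(Z^cZ^{c\top})$. Since $\|\bar Z_n-\E Z\|^2=O_P(n^{-1})$,
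\begin{equation}\label{eq:center}
\sqrt n(\widetilde V_n-V_0)=\Xi_n+o_P(1).
\end{equation}

(a) By the Cauchy--Schwarz inequality and (A2),
\[
\sqrt n\,\E\|\GN\Pn(Z^cZ^{c\top})\GN-\Pn(Z^cZ^{c\top})\|_\op\le2(n\delta_n\E\|Z^c\|^2)^{1/2}\to0 .
\]
So $\sqrt n(\widehat V_n-V_0)=\Xi_n+o_P(1)$, and weak convergence is equivalent to the Donsker property of $\cF_2$. The envelope of $\cF_2$ is $\|Z^c\|^2$, for which (C2) is equivalent to $t^4\Pr(\|Z\|>t)\to0$. Apply Theorem \ref{thm:main}.

(b) The hypothesis implies (C4) for $\cF_2$, by the Cauchy--Schwarz inequality. By Theorems \ref{thm:main} and \ref{thm:moment}, it remains to identify (C3). Let $Q(x)=\E(\|Z^c\|^2\langle x,Z^c\rangle^2)$, and let $Q_t$ be the same expectation restricted to $\{\|Z^c\|^2\le t\}$. Each $Q_t$ is the form of a trace-class operator. Condition (C3) says that $Q_t\to Q$ uniformly on the unit ball, in which case $Q$ is the form of a compact operator. Conversely, suppose that $Q$ is such a form. The functions $Q-Q_t$ are weakly continuous on the weakly compact unit ball and decrease to zero pointwise. Dini's theorem gives (C3).

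(c) Put $\kappa_n=\|(I-\GN)V_0\|_\op$. By \eqref{eq:center},
\begin{equation}\label{eq:split}
\sqrt n(\widehat V_n-V_0)-\Xi_n=(\GN\Xi_n\GN-\Xi_n)+\sqrt n(\GN V_0\GN-V_0)+o_P(1).
\end{equation}
For every bounded self-adjoint operator $A$,
\begin{equation}\label{eq:proj}
\|(I-\GN)A\|_\op\le\|\GN A\GN-A\|_\op\le2\|(I-\GN)A\|_\op .
\end{equation}
Let $\cH_0$ be the closure of the range of $V_0$, so that $Z^c\in\cH_0$ almost surely. By Theorem \ref{thm:main}, $(\Xi_n)$ is tight in the space of compact self-adjoint operators with range in $\cH_0$.

Suppose that $\kappa_n\to0$. Then $\GN x\to x$ for all $x\in\cH_0$. The contractions $A\mapsto(I-\GN)A$ therefore converge to zero pointwise on this space of operators, and hence uniformly on its compact subsets. So the first term on the right of \eqref{eq:split} is $o_P(1)$. By \eqref{eq:proj}, the asserted expansion is then equivalent to $\sqrt n\kappa_n\to0$.

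It remains to note that both sides of the asserted equivalence imply $\kappa_n\to0$. This is clear for (A2$'$). If the expansion holds, then \eqref{eq:split}, \eqref{eq:proj} and $\Xi_n=O_P(1)$ give $\sqrt n\kappa_n=O(1)$. \qed

\subsection{Proof of Theorem \ref{thm:pcr}}

The law of large numbers in the Hilbert--Schmidt norm gives $\|\widetilde V_n-V_0\|_\op=o_P(1)$. By \eqref{eq:proj}, also $\|\widehat V_n-V_0\|_\op=o_P(1)$. The Weyl and Davis--Kahan inequalities then give $\widehat\lambda_j-\lambda_j=o_P(1)$ and $\Delta_j:=\widehat\phi_j-\phi_j=o_P(1)$ for $j\le m$.

Fix $j\le m$, and write
\[
r_n:=(\widehat V_n-V_0)\phi_j=\GN(\widetilde V_n-V_0)\phi_j+\GN(\widetilde V_n-V_0)(\GN-I)\phi_j+(\GN V_0\GN-V_0)\phi_j .
\]
Since $\|(I-\GN)\phi_j\|\le\kappa_n/\lambda_j$, the last two terms are $o_P(n^{-1/2})$. By \eqref{eq:center}, $\sqrt n(\widetilde V_n-V_0)\phi_j=\Gn(\xi_jZ^c)+o_P(1)$. By \eqref{eq:mixed} and the central limit theorem in Hilbert space, $\Gn(\xi_jZ^c)$ is tight in $\cH_0$. As $\GN\to I$ uniformly on compact subsets of $\cH_0$,
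\[
\sqrt n\,r_n=\Gn(\xi_jZ^c)+o_P(1).
\]
The identity $(\widehat\lambda_j-\lambda_j)\langle\widehat\phi_j,\phi_j\rangle=\langle\widehat\phi_j,r_n\rangle$ now gives the eigenvalue expansion. Next,
\[
(\lambda_jI-V_0)\Delta_j=(\widehat V_n-V_0)\widehat\phi_j-(\widehat\lambda_j-\lambda_j)\widehat\phi_j
=r_n-(\widehat\lambda_j-\lambda_j)\phi_j+o_P(\|\Delta_j\|).
\]
Apply $S_j$ and use $\langle\Delta_j,\phi_j\rangle=-\|\Delta_j\|^2/2$. This gives $\Delta_j=S_jr_n+o_P(\|\Delta_j\|)$. Hence $\Delta_j=O_P(n^{-1/2})$ and $\sqrt n\Delta_j=\Gn\psi_j+o_P(1)$.

Finally, $\widehat U=U+\sum_j\langle\Delta_j,Z\rangle u_j$, so $\Pn(\widehat U\widehat U^\top)=\Sigma_0+o_P(1)$. With probability tending to one this matrix is invertible, and the normal equations give
\begin{align*}
\Pn(\widehat U\widehat U^\top)(\widehat\theta_n-\theta_0)
&=\Pn\Big\{\widehat U\Big(\varepsilon_0-\sum_j\gamma_{0j}\langle\Delta_j,Z\rangle\Big)\Big\}\\
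&=\Pn(U\varepsilon_0)+\sum_j\Pn\{(\varepsilon_0u_j-\gamma_{0j}U)Z^\top\}\Delta_j+O_P(n^{-1}).
\end{align*}
Here the remainder is bounded by a constant times $\max_j\|\Delta_j\|^2\,\Pn\|Z\|^2$. We have $\E(U\varepsilon_0)=0$. The operator multiplying $\Delta_j$ converges in norm to $B_j$ by the law of large numbers, since $\varepsilon_0$, $U$ and $Z$ are square integrable. Substituting the expansion of $\Delta_j$ proves the last expansion of the theorem. The influence functions are square integrable by \eqref{eq:mixed} and $\E(\varepsilon_0^2\|U\|^2)<\infty$. Joint normality follows from the central limit theorem in Hilbert space. \qed

\end{document}
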